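# Exact Last-Iterate Rates of the Subgradient Method for Quadratically Upper-Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Training usually returns the last iterate of a gradient method, whose error depends on the whole step-size schedule. Convex functions with a *quadratic upper bound* around their minimizers include all smooth convex functions and many nonsmooth ones. Optimal rates on this class are known for averaging and for momentum, but the last iterate of the plain subgradient method has resisted analysis. Goujaud, Taylor and Dieuleveut (2022) conjectured an exact rate for one decreasing schedule. We prove their conjecture by determining the exact worst-case error of *every* schedule with steps at most $1/L$. For steps $h_1/L,\dots,h_n/L$ and initial distance $R$, this error is
$$\frac{LR^2}{2}\,\max_{0\le k\le n}\ \frac{h_k^2}{h_k+2\sum_{j>k}h_j},\qquad h_0:=1 .$$
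We also show that longer steps never help. It follows that linear decay is the unique optimal schedule for a known horizon. Its error $LR^2/(2n+2)$ matches the lower bound for first-order methods, including the constant. The same formula is exact for stochastic subgradient descent under interpolation.

## 1 Introduction

Large models are trained with a prescribed learning-rate schedule, and the model that is deployed is usually the last iterate. Worst-case bounds for nonsmooth convex problems predict several effects of these schedules, including the benefit of a final cooldown (Schaipp et al., 2025). To compare two schedules rigorously, however, one needs their actual worst-case errors. These are usually known only for special schedules.

The two classical function classes behave differently. On smooth convex functions, a constant step gives last-iterate error $O(1/n)$. On Lipschitz convex functions, the best rate is $1/\sqrt n$, and the usual schedules lose a further logarithm (Shamir and Zhang, 2013; Harvey et al., 2019). Smoothness is also fragile, since a tiny perturbation can destroy it. This motivated the class $\mathrm{QG}^+$ of functions that are only required to grow at most quadratically away from their minimizers (Guille-Escuret et al., 2021).

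Goujaud et al. (2022) developed the complexity theory of convex $\mathrm{QG}^+$ functions. They showed that the optimal error is $LR^2/(2n+2)$, and that iterate averaging and a heavy-ball method both attain it. For the last iterate of the subgradient method, they proved a lower bound proportional to the final step size. They then proposed a decreasing schedule and conjectured its exact error, which is asymptotic to $LR^2/(4\sqrt n)$. To our knowledge, the conjecture has remained open.

We settle it as a special case of a formula for general schedules. Our contributions are as follows.

- We determine the exact worst-case last-iterate error of every schedule with steps at most $1/L$ (Theorem 4.1). Clipping longer steps to $1/L$ never increases the worst case (Proposition 4.2).
- We prove the conjecture of Goujaud et al. Their schedule therefore has the best asymptotic constant among schedules that do not know the horizon (Theorem 4.3).
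- We show that linear decay is the unique optimal schedule for a known horizon (Theorem 4.4). It attains the optimal first-order rate without averaging or momentum.
- We characterize the guarantees that one schedule can meet simultaneously at several checkpoints (Theorem 4.6).
- We extend the upper bound to stochastic subgradients (Theorem 5.2). Under interpolation, sampling leaves the worst case unchanged.

Section 2 reviews earlier work, and Section 3 states the problem and the conjecture. Sections 4 and 5 treat the deterministic and stochastic methods, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Last-iterate results can be grouped by function class.

(a) **Lipschitz functions.** Shamir and Zhang (2013) bounded the last iterate by comparing it with earlier iterates. Jain et al. (2019) removed the logarithmic loss when the horizon is known. Zamani and Glineur (2023) found the exact rate for constant steps and proved that linear decay is optimal. Defazio et al. (2023) recast that argument through an auxiliary online-learning sequence. Beretta et al. (2026) studied the dependence on dimension.

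(b) **Smooth functions.** Drori and Teboulle (2014) found the exact rate of gradient descent with a constant step at most $1/L$. Their worst case is a Huber function. Occasional long steps accelerate the method on this class (Altschuler and Parrilo, 2023). Last-iterate bounds for smooth stochastic problems appear in Liu and Zhou (2024). Under interpolation, a tuned constant step gives $\tilde O(1/n)$ (Attia et al., 2025), and linear decay gives $O(1/n)$ (Levinstein et al., 2025).

(c) **Quadratically upper-bounded functions.** Goujaud et al. (2022) is the closest work. The terms $k=0$ and $k=n$ of our formula were known there as lower bounds. The results in (b) do not apply to this class. Those in (a) apply because subgradients along the trajectory have norm at most $2LR$. They give $O(\log n/\sqrt n)$ for the conjectured schedule and $O(1/\sqrt n)$ for a tuned one.

Our upper bound uses the weighted comparison of Zamani and Glineur, in the auxiliary-sequence form of Defazio et al. We add two ingredients. One is a choice of weights through a quadratic equation in the tail sums of the schedule. The other is a convexity inequality that limits how much the objective can *decrease* in one step. Together they make the argument exact for every schedule with steps at most $1/L$.

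## 3 Step-Size Design as a Worst-Case Problem

**Notation.** The function $f:\mathbb R^d\to\mathbb R$ is convex, with minimum $f_\star$ and a nonempty set of minimizers $X_\star$. Norms are Euclidean. A *schedule* is a sequence $h=(h_1,\dots,h_n)$ of positive numbers, and $h_{1:r}$ is its prefix of length $r$. We write
$$h_0:=1,\qquad H_k:=\sum_{j=k+1}^n h_j\quad(0\le k\le n).$$

> **Algorithm 1: Subgradient method**
>
> **Input:** starting point $x_0$, constant $L>0$, schedule $h$.
>
> For $k=1,\dots,n$: pick $g_{k-1}\in\partial f(x_{k-1})$ and set $x_k=x_{k-1}-\frac{h_k}{L}g_{k-1}$.
>
> **Output:** $x_n$.

### 3.1 Quadratically Upper-Bounded Functions

**Definition 3.1 (Quadratic upper bound).** A convex function $f$ belongs to $\mathrm{QG}^+(L)$ if $f(x)-f_\star\le\frac L2\operatorname{dist}(x,X_\star)^2$ for all $x$.

Every $L$-smooth convex function with a minimizer belongs to this class. So does the nonsmooth function $\frac L2\|x\|_\infty^2$.

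**Definition 3.2 (Worst-case ratio).** For a schedule $h$, let
$$W(h):=\sup\ \frac{f(x_n)-f_\star}{\frac L2\operatorname{dist}(x_0,X_\star)^2}.$$
The supremum is over all dimensions, all $f\in\mathrm{QG}^+(L)$, all $x_0\notin X_\star$ and all choices of subgradients in Algorithm 1. By scaling, it does not depend on $L$.

We use the quadratic upper bound through one inequality. Its case $\delta=0$ is due to Goujaud et al. (2022). The short proof is in Appendix C.1.

**Lemma 3.3.** Let $\ell$ be convex, and suppose that $\ell(x)\le\ell(x_\star)+\delta+\frac L2\|x-x_\star\|^2$ for all $x$. Then every $g\in\partial\ell(x)$ satisfies
$$\ell(x)-\ell(x_\star)\le\langle g,x-x_\star\rangle-\frac{\|g\|^2}{2L}+\delta .$$

### 3.2 The Decreasing-Step Conjecture

Define
$$u_0=1,\qquad u_k=\frac{u_{k-1}}2+\sqrt{\Big(\frac{u_{k-1}}2\Big)^2+2}.\tag{1}$$

**Conjecture 3.4 (Goujaud et al., 2022, Appendix A).** For every $f\in\mathrm{QG}^+(L)$ and every $n$, Algorithm 1 with $h_k=1/u_k$ satisfies
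$$f(x_n)-f_\star\le\frac{L}{2u_n}\operatorname{dist}(x_0,X_\star)^2 .$$

These steps are of order $1/\sqrt k$. On Lipschitz functions, such steps lose a logarithmic factor (Harvey et al., 2019). The conjecture asserts that a quadratic upper bound removes this loss, even though $f$ may have kinks at every iterate.

## 4 Exact Rates for the Subgradient Method

### 4.1 The Worst-Case Formula

For a schedule $h$, define
$$\tau(h):=\max_{0\le k\le n}\frac{h_k^2}{h_k+2H_k}.\tag{2}$$

**Theorem 4.1 (Exact worst case).**

1. Every schedule satisfies $W(h)\ge\tau(h)$. This already holds for functions on $\mathbb R^3$ that have a unique minimizer and are differentiable at every iterate.
2. If $h_k\le1$ for all $k$, then $W(h)=\tau(h)$.

The upper bound is proved in Appendix A and the lower bound in Appendix B.

Each term of (2) describes one way to fail. The term $k=0$ equals $1/(1+2H_0)$, and comes from a shallow slope that the method descends too slowly. A term $k\ge1$ comes from a kink met at step $k$. That step moves the iterate uphill, and the remaining steps repair only part of the damage. The theorem says that no combination of these events is worse than the worst single one.

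Part 2 needs some restriction on the steps, since a constant step above $2/L$ diverges on $\frac L2\|x\|^2$. The next result shows that the restriction loses nothing when designing a schedule. It and the remaining results of this section are proved in Appendix C.

**Proposition 4.2 (Long steps never help).** For any schedule $h$, the clipped schedule $\bar h_k=\min\{h_k,1\}$ satisfies $W(\bar h)\le W(h)$.

### 4.2 Unknown Horizon

**Theorem 4.3 (The conjecture holds).** The schedule $h_k=1/u_k$ satisfies
$$W(h_{1:n})=\frac1{u_n}\sim\frac1{2\sqrt n}$$
for every $n$. Moreover, every infinite schedule $h'$ satisfies $\limsup_n\sqrt n\,W(h'_{1:n})\ge\frac12$.

The last assertion uses only the two previously known lower bounds. The first shows that they can be attained at all horizons at once.

### 4.3 Known Horizon

**Theorem 4.4 (Linear decay is uniquely optimal).** Every schedule of length $n$ satisfies $W(h)\ge\frac1{n+1}$. Equality holds if and only if
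$$h_k=1-\frac{k}{n+1},\qquad k=1,\dots,n.$$

Goujaud et al. (2022) proved that every method with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ has worst-case ratio at least $1/(n+1)$ on this class. Linear decay is therefore optimal among all such methods. By Theorems 4.3 and 4.4, knowing the horizon improves the rate of the subgradient method from $n^{-1/2}$ to $n^{-1}$.

The formula also evaluates a constant step followed by a linear cooldown.

**Corollary 4.5 (Cooldown).** Let $\eta\in(0,1]$, $M\in\{1,\dots,n\}$ and $h_k=\eta\min\{1,(n+1-k)/M\}$. Then
$$W(h)=\max\Big\{\frac\eta M,\ \frac1{1+\eta(2n-M+1)}\Big\}.$$
In particular, a constant step has $W(h)=\max\{\eta,\,1/(1+2n\eta)\}$.

For fixed $\eta$ and large $n$, the two terms balance when the cooldown occupies a fraction $2\eta^2/(1+\eta^2)$ of the run.

### 4.4 Several Checkpoints

Suppose that we need a guarantee $\rho_r>0$ at each time $r$ in a set $\mathcal N\subseteq\{1,\dots,n\}$ containing $n$. These demands conflict, because cooling down for one checkpoint slows progress toward the next. Define
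$$\psi(\rho,H):=\frac\rho2+\sqrt{\frac{\rho^2}4+2\rho H}.$$

> **Algorithm 2: Schedule for several checkpoints**
>
> **Input:** checkpoints $\mathcal N$ and targets $(\rho_r)_{r\in\mathcal N}$.
>
> For $k=n,\dots,1$: set $\hat h_k=\min\Big\{1,\ \min_{r\in\mathcal N,\,r\ge k}\psi\big(\rho_r,\sum_{j=k+1}^r\hat h_j\big)\Big\}$.
>
> **Output:** $\hat h$.

**Theorem 4.6 (Simultaneous guarantees).** There is a schedule $h$, with steps of any length, such that $W(h_{1:r})\le\rho_r$ for all $r\in\mathcal N$ if and only if
$$\rho_r\Big(1+2\sum_{j=1}^r\hat h_j\Big)\ge1\qquad\text{for all }r\in\mathcal N.\tag{3}$$
In that case, $\hat h$ is such a schedule.

## 5 Stochastic Subgradients

We now allow the vectors $g_k$ in Algorithm 1 to be random. Fix $x_\star\in X_\star$ and a deterministic starting point, and put $R=\|x_0-x_\star\|$. Let $\mathbb E_k$ denote expectation given the history before $g_k$ is drawn. The vector $g_n$ is used only in the analysis.

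**Assumption 5.1 (Stochastic oracle).** For $0\le k\le n$, the mean $\bar g_k=\mathbb E_k g_k$ lies in $\partial f(x_k)$, and
$$f(x_k)-f_\star\le\langle\bar g_k,x_k-x_\star\rangle-\frac{\mathbb E_k\|g_k\|^2-\sigma^2}{2L}.$$

By Lemma 3.3, the assumption holds in two standard settings.

- The function $f$ is in $\mathrm{QG}^+(L)$, and $g_k$ is an unbiased subgradient with variance at most $\sigma^2$.
- We have $f=\mathbb E_\zeta\,\ell(\cdot;\zeta)$, and $g_k$ is a subgradient of a freshly sampled loss. Each loss satisfies the hypothesis of Lemma 3.3 with some $\delta(\zeta)$, and $\sigma^2=2L\,\mathbb E\,\delta(\zeta)<\infty$.

**Theorem 5.2 (Stochastic upper bound).** Under Assumption 5.1, if $h_k\le1$ for all $k$, then
$$\mathbb E f(x_n)-f_\star\le\tau(h)\Big[\frac{LR^2}{2}+(1+2H_0)\frac{\sigma^2}{2L}\Big].$$

The proof is in Appendix A. The two corollaries below are proved in Appendix C.7.

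### 5.1 Interpolating Losses

**Corollary 5.3 (Sampling does not change the worst case).** Let $h_k\le1$ for all $k$. Consider distributions over convex losses that satisfy $\ell(x;\zeta)\le\ell(x_\star;\zeta)+\frac L2\|x-x_\star\|^2$ for all $x$. The worst-case value of $\mathbb Ef(x_n)-f_\star$ over these distributions is exactly $\tau(h)LR^2/2$.

If the maximum in (2) is attained at $k=0$, this is also the exact worst case over $L$-smooth convex losses with a common minimizer $x_\star$.

The second statement covers both linear decay and the schedule $h_k=1/u_k$.

### 5.2 Losses without a Common Minimizer

**Corollary 5.4 (Linear decay with noise).** Under Assumption 5.1, take steps $\eta\,(1-\frac k{n+1})$ with $0<\eta\le1/L$. Then
$$\mathbb Ef(x_n)-f_\star\le\frac{R^2}{2\eta(n+1)}+\frac{\eta\sigma^2}2 .$$
For $\eta=\min\{1/L,\ R/(\sigma\sqrt{n+1})\}$, this is at most $\frac{LR^2}{2(n+1)}+\frac{\sigma R}{\sqrt{n+1}}$.

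For example, suppose that each loss is in $\mathrm{QG}^+(L/2)$ and has its own minimizer $x_\zeta$. Then
$$\ell(x;\zeta)\le\ell(x_\zeta;\zeta)+\tfrac L4\|x-x_\zeta\|^2\le\ell(x_\star;\zeta)+\tfrac L2\|x_\zeta-x_\star\|^2+\tfrac L2\|x-x_\star\|^2 .$$
The corollary thus applies with $\sigma^2=L^2\,\mathbb E\|x_\zeta-x_\star\|^2$. The losses need not be smooth or Lipschitz.

## 6 Conclusion

We determined the worst-case last-iterate error of the subgradient method on convex functions with a quadratic upper bound, for every schedule with steps at most $1/L$. The formula proves the conjecture of Goujaud, Taylor and Dieuleveut. It also identifies optimal schedules for a known horizon and for any finite set of checkpoints, and it remains exact under stochastic interpolation. We have not determined the exact error for longer steps, in dimensions one and two, or for $\sigma>0$.

## Appendix A: Analysis of the Upper Bound

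### A.1 Construction of the Weights

Fix any schedule, and write $\tau=\tau(h)$. For $0\le k\le n$, let $t_k\ge1$ solve
$$\tau\,t_k(t_k-1)=2H_k.\tag{4}$$
Then $t_0>t_1>\dots>t_n=1$. Set $t_{n+1}=0$, and define
$$w_k:=t_k-t_{k+1}\quad(0\le k\le n),\qquad s_k:=\frac{t_k+t_{k+1}-1}2=t_{k+1}-\frac{1-w_k}2\quad(0\le k<n).$$

**Lemma A.1 (Properties of the weights).**

1. $h_k\le\tau t_k$ for $0\le k\le n$. In particular, $\tau t_0\ge1$.
2. $0<w_k\le1$ for all $k$, and $w_n=1$.
3. $h_{k+1}=\tau w_ks_k$ for $0\le k<n$, and $s_0>\dots>s_{n-1}>0$.

*Proof.* Let $p(t)=t(t-1)$, which is increasing on $[1,\infty)$.

By (2), $h_k^2\le\tau(h_k+2H_k)$. Dividing by $\tau^2$ gives $p(h_k/\tau)\le2H_k/\tau=p(t_k)$. If $h_k/\tau\ge1$, monotonicity gives $h_k/\tau\le t_k$. Otherwise, the same bound follows from $t_k\ge1$. This proves part 1.

For $k<n$, part 1 gives
$$p(t_k)=p(t_{k+1})+\frac{2h_{k+1}}\tau\le p(t_{k+1})+2t_{k+1}=p(t_{k+1}+1).$$
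Hence $w_k\le1$. The other claims of part 2 follow from the definitions.

Finally, $2h_{k+1}/\tau=p(t_k)-p(t_{k+1})=2w_ks_k$. The $s_k$ are positive and decreasing because $t_0>\dots>t_n=1$. ∎

### A.2 Upper Bound for Every Schedule (Theorem 5.2)

*Proof.* Translate so that $x_\star=0$, and replace $f$ and $g_k$ by $(f-f_\star)/L$ and $g_k/L$. The update becomes $x_{k+1}=x_k-h_{k+1}g_k$. Put
$$\delta=\frac{\sigma^2}{2L^2},\qquad F_k=\mathbb Ef(x_k)\ge0,\qquad G_k=\mathbb E\|g_k\|^2,\qquad\Delta_k=F_{k+1}-F_k.$$
We must show that $F_n\le\tau\,[R^2/2+(1+2H_0)\delta]$.

These quantities are finite. Indeed, Assumption 5.1 gives
$$\mathbb E_k\|g_k\|^2\le2\delta+2\|\bar g_k\|\|x_k\|\le2\delta+\tfrac12\mathbb E_k\|g_k\|^2+2\|x_k\|^2 .$$
By induction, all $x_k$ and $g_k$ are square integrable. Also, $0\le f(x_k)\le\langle\bar g_k,x_k\rangle$.

**Step 1: three inequalities.** We use
$$\mathbb E\langle g_k,x_k\rangle\ge F_k+\tfrac12G_k-\delta\qquad(k\le n),\tag{5}$$
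$$\mathbb E\langle g_k,x_k-x_i\rangle\ge F_k-F_i\qquad(i<k\le n),\tag{6}$$
$$h_{k+1}G_k\ge-\Delta_k\qquad(k<n).\tag{7}$$
Inequality (5) is Assumption 5.1. Inequality (6) is convexity, since $x_i$ and $x_k$ are determined before $g_k$ is drawn. For (7), convexity gives
$$f(x_k)-f(x_{k+1})\le h_{k+1}\langle\bar g_k,g_k\rangle .$$
The right-hand side has expectation $h_{k+1}\mathbb E\|\bar g_k\|^2\le h_{k+1}G_k$.

**Step 2: the initial part of the run.** Let $m$ be the largest index in $\{0,\dots,n\}$ with $\tau t_m\ge1$. It exists by Lemma A.1. Using (5), $F_k\ge0$ and $h_{k+1}\le1$, we get
$$\tfrac12\mathbb E\|x_{k+1}\|^2=\tfrac12\mathbb E\|x_k\|^2-h_{k+1}\mathbb E\langle g_k,x_k\rangle+\tfrac12h_{k+1}^2G_k\le\tfrac12\mathbb E\|x_k\|^2+h_{k+1}\delta .$$
Therefore
$$\tfrac12\mathbb E\|x_m\|^2\le\tfrac12R^2+(H_0-H_m)\delta.\tag{8}$$

**Step 3: an auxiliary sequence.** Set $c_{m-1}=1$, and set $c_k=1/(\tau s_k)$ for $m\le k<n$. If $m<n$, then $w_m\le1$ and the maximality of $m$ give $s_m\le t_{m+1}<1/\tau$. By Lemma A.1,
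$$1=c_{m-1}\le c_m\le\dots\le c_{n-1},\qquad w_k=c_kh_{k+1}\quad(m\le k<n).\tag{9}$$
For any sequence $(y_i)$ of scalars or vectors and any $m\le k\le n$, summation by parts gives
$$y_m+\sum_{i=m}^{k-1}c_i(y_{i+1}-y_i)=y_k+\sum_{i=m}^{k-1}(c_i-c_{i-1})(y_k-y_i).\tag{10}$$

Define $z_m=x_m$ and $z_{k+1}=z_k-w_kg_k$ for $m\le k\le n$. By (9), $z_{i+1}-z_i=c_i(x_{i+1}-x_i)$ for $m\le i<n$. Hence (10) yields
$$z_k=x_k+\sum_{i=m}^{k-1}(c_i-c_{i-1})(x_k-x_i)\qquad(m\le k\le n).$$
The coefficients $c_i-c_{i-1}$ are nonnegative. We apply (5) and (6), and then (10) with $y_i=F_i$, to obtain
$$\mathbb E\langle g_k,z_k\rangle\ge F_m+\sum_{i=m}^{k-1}c_i\Delta_i+\tfrac12G_k-\delta .$$
Expanding $\|z_k-w_kg_k\|^2$ now gives
$$\tfrac12\mathbb E\|z_k\|^2-\tfrac12\mathbb E\|z_{k+1}\|^2\ \ge\ w_k\Big(F_m-\delta+\sum_{i=m}^{k-1}c_i\Delta_i\Big)+\frac{1-w_k}2\,w_kG_k.\tag{11}$$

**Step 4: telescoping.** The last term of (11) vanishes for $k=n$. For $k<n$, we have $1-w_k\ge0$, and (7) and (9) give $w_kG_k\ge-c_k\Delta_k$.

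Sum (11) over $k=m,\dots,n$, and use $\sum_{k=j}^nw_k=t_j$. This gives
$$\tfrac12\mathbb E\|x_m\|^2\ge t_m(F_m-\delta)+\sum_{i=m}^{n-1}\Big(t_{i+1}-\frac{1-w_i}2\Big)c_i\Delta_i .$$
The coefficient of each $\Delta_i$ equals $s_ic_i=1/\tau$. The sum therefore telescopes, and
$$\tfrac12\mathbb E\|x_m\|^2\ge\frac{F_n}\tau+\Big(t_m-\frac1\tau\Big)F_m-t_m\delta\ge\frac{F_n}\tau-t_m\delta.\tag{12}$$
This also holds for $m=n$, when the sum is empty.

Finally, $\tau t_m\ge1$ and (4) give $t_m-1\le2H_m$. Combining this with (8) and (12),
$$\frac{F_n}\tau\le\frac{R^2}2+(1+H_0+H_m)\delta\le\frac{R^2}2+(1+2H_0)\delta .\qquad∎$$

### A.3 The Deterministic Case (Theorem 4.1, Upper Bound)

Let $f\in\mathrm{QG}^+(L)$, and let $x_\star$ be the point of $X_\star$ nearest to $x_0$. Then $f(x)-f_\star\le\frac L2\|x-x_\star\|^2$ for all $x$. By Lemma 3.3, every choice of subgradients satisfies Assumption 5.1 with $\sigma=0$. Theorem 5.2 gives $W(h)\le\tau(h)$ whenever all $h_k\le1$. ∎

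## Appendix B: Analysis of the Lower Bound (Theorem 4.1)

Take $L=1$ and any schedule. Fix $k\in\{0,\dots,n\}$, and put
$$\beta=\frac{h_k}{h_k+2H_k}\in(0,1].$$
We show that $W(h)\ge h_k\beta$, which is the $k$-th term of (2). Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

### B.1 A Shallow Slope ($k=0$)

We use the Huber function, as in Drori and Teboulle (2014). Let $f(x)=\frac12\|x\|^2$ for $\|x\|\le\beta$, and $f(x)=\beta\|x\|-\frac12\beta^2$ otherwise. This function is convex and $1$-smooth, and its unique minimizer is $0$.

Start at $x_0=e_1$. Since $1-\beta H_0=(1+\beta)/2\ge\beta$, every gradient along the run equals $\beta e_1$. Thus $x_n=\frac{1+\beta}2e_1$ and $f(x_n)=\beta/2$. The ratio in Definition 3.2 is $\beta=h_0\beta$. ∎

### B.2 A Kink at Step $k\ge1$

The construction extends the three-dimensional example that Goujaud et al. (2022, Theorem 2.2) gave for $k=n$.

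**The vectors.** Let $v=\frac\beta2e_1+\sqrt{1-\beta^2/4}\,e_2$, which is a unit vector. For $\varepsilon>0$, set
$$a=e_1-v,\qquad b=\beta v,\qquad q=\varepsilon e_3,\qquad y=(1+\varepsilon)e_1+\varepsilon e_3 .$$
Then $q$ is orthogonal to $a$ and $b$, and
$$\|a\|^2=2-\beta=2\langle a,e_1\rangle,\qquad\|b\|^2=\beta^2=2\langle b,e_1\rangle,\qquad\langle a,b\rangle=-\beta\Big(1-\frac\beta2\Big).$$
For $p=a,b,q$, the quantity $\langle p,y\rangle-\frac12\|p\|^2$ equals $\frac\varepsilon2\|a\|^2$, $\frac\varepsilon2\|b\|^2$ and $\frac{\varepsilon^2}2$, respectively. All three are positive. Choose $\theta>0$ such that $2\theta$ is smaller than each of them, and such that
$$\theta<\varepsilon^2\min_jh_j,\qquad\theta<\frac{h_k\beta}2 .$$

**The function.** Define the affine functions
$$A_q(x)=\theta+\langle q,x-y\rangle,\qquad A_a(x)=2\theta+\langle a,x-y\rangle,\qquad A_b(x)=\theta+\langle b,x-y\rangle .$$
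Since $\langle p,x\rangle\le\frac12\|p\|^2+\frac12\|x\|^2$, the choice of $\theta$ makes each of them at most $\frac12\|x\|^2$. Define the points
$$x_j=\begin{cases}y+(h_{j+1}+\dots+h_{k-1})\,q,&0\le j\le k-1,\\ y-h_ka-(h_{k+1}+\dots+h_j)\,b,&k\le j\le n,\end{cases}$$
where empty sums are zero. Choose $\kappa\in(0,1]$ with $\frac\kappa2\|x_j\|^2<\theta$ for all $j$, and let
$$f(x)=\max\Big\{\frac\kappa2\|x\|^2,\ A_q(x),\ A_a(x),\ A_b(x)\Big\}.$$
The function $f$ is convex and satisfies $\frac\kappa2\|x\|^2\le f(x)\le\frac12\|x\|^2$. Hence $X_\star=\{0\}$ and $f\in\mathrm{QG}^+(1)$.

**The trajectory.** We check that exactly one piece is active at each $x_j$.

- For $j\le k-2$, we have $x_j=y+sq$ with $s\ge h_{k-1}$. Here $A_q=\theta+s\varepsilon^2>2\theta$, while $A_a=2\theta$ and $A_b=\theta$. So $\nabla f(x_j)=q$.
- At $x_{k-1}=y$, we have $A_a=2\theta$ and $A_q=A_b=\theta$. So $\nabla f(x_{k-1})=a$.
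- For $j\ge k$, we have $x_j=y-h_ka-sb$ with $0\le s\le H_k$, and hence $s\beta\le h_k/2$. Here $A_q=\theta$, and
$$A_a=2\theta-(2-\beta)\Big(h_k-\frac{s\beta}2\Big)\le2\theta,$$
$$A_b=\theta+h_k\beta-\frac{(h_k+2s)\beta^2}2\ge\theta+\frac{h_k\beta}2>2\theta .$$
So $\nabla f(x_j)=b$.

Thus $x_0,\dots,x_n$ is the unique trajectory of Algorithm 1 from $x_0$, and $f(x_n)\ge h_k\beta/2$. It follows that $W(h)\ge h_k\beta/\|x_0\|^2$. As $\varepsilon\to0$, we have $x_0\to e_1$, so $W(h)\ge h_k\beta$. ∎

## Appendix C: Proofs of the Remaining Results

Throughout, let $Q(s,H)=s^2/(s+2H)$ for $s>0$ and $H\ge0$, so that $\tau(h)=\max_kQ(h_k,H_k)$. The function $Q$ increases in $s$ and decreases in $H$.

### C.1 Proof of Lemma 3.3

Let $y=x_\star+g/L$. Convexity and the hypothesis give
$$\ell(x)-\langle g,x-x_\star\rangle+\frac{\|g\|^2}L=\ell(x)+\langle g,y-x\rangle\le\ell(y)\le\ell(x_\star)+\delta+\frac{\|g\|^2}{2L}.$$
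Rearranging proves the claim. ∎

### C.2 Proof of Proposition 4.2

There is nothing to prove if no step exceeds $1$. Otherwise, let $k$ be the last index with $h_k>1$, and let $\bar H_i$ denote the tail sums of $\bar h$.

Clipping leaves the terms of (2) with index $i>k$ unchanged. For $0\le i\le k$, we have $\bar h_i\le1$ and $\bar H_i\ge H_k$. Hence
$$Q(\bar h_i,\bar H_i)\le Q(1,H_k)\le Q(h_k,H_k).$$
By Theorem 4.1, $W(\bar h)=\tau(\bar h)\le\tau(h)\le W(h)$. ∎

### C.3 Proof of Theorem 4.3

Recursion (1) gives $u_k-u_{k-1}=2/u_k$. So $u_k\ge1$ and $h_k=1/u_k\le1$, and the tail sums satisfy $2H_k=u_n-u_k$. Since $h_0=1/u_0$ as well, every $0\le k\le n$ satisfies
$$\frac1{Q(h_k,H_k)}=u_k+u_k^2(u_n-u_k)\ge u_n .$$
Equality holds at $k=0$ and $k=n$. Theorem 4.1 gives $W(h_{1:n})=1/u_n$, which proves Conjecture 3.4. (If $x_0\in X_\star$, Lemma 3.3 forces every subgradient at $x_0$ to vanish, so the claim is trivial.)

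For $k\ge1$, we have $u_k\ge2$ and $u_k^2-u_{k-1}^2=4-4/u_k^2\ge3$. Hence $u_k\to\infty$, the increments tend to $4$, and $u_n\sim2\sqrt n$.

Now suppose that an infinite schedule satisfies $W(h'_{1:n})\le c/\sqrt n$ for all large $n$. The term $k=n$ of (2) gives $h'_n\le c/\sqrt n$ for those $n$. Hence $1+2\sum_{j\le n}h'_j\le4c\sqrt n+O(1)$. The term $k=0$ then gives
$$\frac c{\sqrt n}\ge\frac1{4c\sqrt n+O(1)} .$$
Letting $n\to\infty$ yields $c\ge1/2$. ∎

### C.4 Proof of Theorem 4.4

Lemma A.1 holds for every schedule. It gives $1/\tau\le t_0=\sum_{k=0}^nw_k\le n+1$. Hence $W(h)\ge\tau\ge1/(n+1)$.

If $W(h)=1/(n+1)$, then $\tau=1/(n+1)$ and every $w_k$ equals $1$. It follows that $s_k=t_{k+1}=n-k$, and so $h_{k+1}=\tau w_ks_k=(n-k)/(n+1)$.

Conversely, let $h_k=(n+1-k)/(n+1)$, which agrees with $h_0=1$. Then $h_k+2H_k=(n+1-k)^2/(n+1)$. Every term of (2) equals $1/(n+1)$, and Theorem 4.1 applies. ∎

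### C.5 Proof of Corollary 4.5

For $k\ge1$, put $j=n+1-k$. If $j\le M$, then $h_k=\eta j/M$ and $h_k+2H_k=\eta j^2/M$, so the $k$-th term of (2) is $\eta/M$. If $j>M$, then $h_k=\eta$ and $h_k+2H_k=\eta(2j-M)$, so the term is smaller. Finally, $2H_0=\eta(2n-M+1)$. Theorem 4.1 gives the claim. ∎

### C.6 Proof of Theorem 4.6

For $s>0$, the inequality $Q(s,H)\le\rho$ is equivalent to $s\le\psi(\rho,H)$. By Theorem 4.1, a schedule with steps at most $1$ therefore meets the target at checkpoint $r$ if and only if
$$h_k\le\psi\Big(\rho_r,\sum_{j=k+1}^rh_j\Big)\ \text{ for }1\le k\le r,\qquad\text{and}\qquad\rho_r\Big(1+2\sum_{j=1}^rh_j\Big)\ge1.\tag{13}$$
The schedule $\hat h$ satisfies the first condition by construction. So it meets all targets if (3) holds.

Conversely, suppose that some schedule $h$ meets all targets. Applying Proposition 4.2 to each prefix, we may assume that its steps are at most $1$. Since $\psi$ increases in $H$, the first condition in (13) and backward induction give $h_k\le\hat h_k$ for all $k$. The second condition in (13) then implies (3). ∎

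### C.7 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, Lemma 3.3 at $x=x_\star$ shows that every loss has zero subgradient there. So $x_\star$ minimizes $f$. Averaging Lemma 3.3 over $\zeta$ gives Assumption 5.1 with $\sigma=0$, and Theorem 5.2 gives the upper bound.

For the lower bound, take a distribution concentrated on one of the functions of Appendix B, rescaled to the given $L$ and $R$. The function for $k=0$ is $L$-smooth, which proves the second statement.

For Corollary 5.4, multiply the inequality of Assumption 5.1 by $\eta L\le1$. Add $1-\eta L$ times the convexity inequality $f(x_k)-f_\star\le\langle\bar g_k,x_k-x_\star\rangle$. This shows that Assumption 5.1 also holds with $1/\eta$ in place of $L$.

Linear decay has $\tau(h)=1/(n+1)$ and $1+2H_0=n+1$, so Theorem 5.2 gives the first bound. The second follows from $1/\eta\le L+\sigma\sqrt{n+1}/R$ and $\eta\le R/(\sigma\sqrt{n+1})$. ∎
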